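# Minimax Optimality of 2DSVD among Continuous Encoders Built from Row and Column Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-dimensional singular value decomposition (2DSVD) compresses a set of matrices using only their row and column covariances. We fix these two covariances and ask how small the worst-case mean squared error can be when each matrix is reduced to $m$ numbers. For every pair of covariances and every $m$, no continuous encoder with any decoder does better than 2DSVD with the best core shape. We also find the exact worst-case errors of the standard SVD and of the optimal two-sided decomposition, both of which are fitted to the full data. For symmetric matrices the minimax method is different, and we determine it. For arrays with $d$ indices, the analogue of 2DSVD is within a factor $d/2$ of minimax, and this factor is sharp.

## 1 Introduction

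For vector data, the covariance matrix settles the problem of linear dimension reduction. By the Eckart-Young Theorem [5], the best $m$-dimensional subspace is spanned by its leading eigenvectors, and the error is the sum of the remaining eigenvalues.

For $r\times c$ images this covariance has size $rc\times rc$. Ding and Ye [4] replace it by two small matrices,
$$F=\operatorname{avg} A_iA_i^T,\qquad G=\operatorname{avg} A_i^TA_i, \tag{1.1}$$
where the average runs over the centered images $A_i$. Let $\lambda_1\ge\dots\ge\lambda_r$ and $\zeta_1\ge\dots\ge\zeta_c$ be their eigenvalues, with eigenvectors $\mathbf u_j$ and $\mathbf v_j$. Put $U_k=(\mathbf u_1,\dots,\mathbf u_k)$ and $V_s=(\mathbf v_1,\dots,\mathbf v_s)$. The 2DSVD of *shape* $(k,s)$ stores the $ks$ numbers $M_i=U_k^TA_iV_s$ and returns $U_kM_iV_s^T$. Write
$$\alpha_k=\sum_{j>k}\lambda_j,\qquad \beta_s=\sum_{j>s}\zeta_j,\qquad 0\le k\le r,\quad 0\le s\le c. \tag{1.2}$$
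For orthogonal projections $P,Q$, the Frobenius norm satisfies $\|A-PAQ\|^2=\|(I-P)A\|^2+\|PA(I-Q)\|^2$. This gives the familiar bound [2]
$$\operatorname{avg}\|A_i-U_kM_iV_s^T\|^2\le\alpha_k+\beta_s. \tag{1.3}$$
Ding and Ye describe 2DSVD as near-optimal for the $LM_iR^T$ decomposition of Ye [10]. They propose $\alpha_k+\beta_s$ as an approximate counterpart of the Eckart-Young formula.

Later studies compare particular methods. Liu *et al.* [8] relate the $LM_iR^T$ decomposition to the standard SVD and bound its error from below. Fahrbach and Ghadiri [6] construct tensors showing that the known approximation ratio of the higher-order SVD (HOSVD) is tight, as are those of two refinements. These results leave open whether a different method could make better use of $F$ and $G$. Such a method might keep a non-rectangular set of coefficients, use a subspace with no product structure, or be nonlinear.

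In this paper, we show that no such method has a better worst-case guarantee, provided its encoder is continuous. The lower bound holds for each pair $F,G$ separately, and it equals the right side of Eq.(1.3) at the best shape. Thus the approximate formula of [4] is the exact value of a minimax problem.

We note the origins of our tools. The use of the Borsuk-Ulam theorem against continuous encoders follows DeVore *et al.* [3]. Our duality argument is related to the quantum Strassen theorem of Zhou *et al.* [11]. Rounding at a random threshold is a standard proof of the König-Egerváry theorem. Its $d$-partite form is due to Lovász [9], and was shown to be tight for hypergraph covers by Aharoni *et al.* [1]. The network in §4 is that of Gale [7]. What connects these tools here is that a continuous encoder with $m$ outputs yields a fractional vertex cover which misses at most $m$ edges.

## 2 Minimax properties of 2DSVD

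**Definition.** A *data set* is a finite list of matrices with nonnegative weights that sum to one, and with weighted mean zero. All averages are weighted. We scale so that $\operatorname{Tr}F=\operatorname{Tr}G=1$. We take $F,G$ positive definite, since otherwise we may restrict to their ranges.

An *$m$-scheme* is a continuous map $\mathcal E:\mathbb R^{r\times c}\to\mathbb R^m$ together with an arbitrary map $\mathcal D:\mathbb R^m\to\mathbb R^{r\times c}$. Both may depend on $F,G$ in any way, but not otherwise on the data set. The *worst-case error* of the scheme is
$$W=\sup\ \operatorname{avg}\|A_i-\mathcal D(\mathcal E(A_i))\|^2, \tag{2.4}$$
where the supremum is over all data sets with covariances $F,G$.

For integers $0\le m\le rc$, define
$$\Phi(m)=\min_{ks\le m}(\alpha_k+\beta_s),\qquad 
\widehat\Phi(m)=\min_{\mathbb E[ks]\le m}\mathbb E[\alpha_k+\beta_s]. \tag{2.5}$$
The second minimum is over random shapes, so $\widehat\Phi$ is the lower convex envelope of $\Phi$. The shape $(0,c)$ shows that $\Phi\le1$.

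How far can 2DSVD be improved?

(M1) The least worst-case error of an $m$-scheme is $\Phi(m)$, and 2DSVD attains it.

(M2) The rank-$m$ standard SVD, fitted to the full data, has worst-case error $\widehat\Phi(m)$. Some 2DSVD with $ks\le m+k+s$ is within a factor $4/3$ of this value. The factor is sharp.

(M3) The optimal $LM_iR^T$ error ranges over an interval with left endpoint $\max(\alpha_k,\beta_s)$. The right endpoint is the value of a linear program, and equals $\alpha_k+\beta_s$ for shapes on the envelope.

(M4) For symmetric $A_i$, a minimax scheme keeps a rectangle of coefficients together with its transpose. The symmetric 2DSVD loses a factor of at most $2$, which is sharp.

(M5) For arrays with $d$ indices, HOSVD with the best shape is within a factor $d/2$ of minimax, which is sharp.

We prove these in §3 to §7, in this order.

The weights are only a convenience. Our lower bounds use data sets in which $A$ and $-A$ have the same weight. To pass to $n$ equal weights, replace a matrix of weight $w>0$ by $\lfloor nw\rfloor-1$ copies and one rescaled copy, then pad with zero matrices. This preserves $F,G$ and the mean, and loses an amount of error that vanishes as $n\to\infty$.

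## 3 $A_i\approx\mathcal D(\mathcal E(A_i))$ Approximation

**Theorem 1.** For all $F,G$ and $m$, every $m$-scheme satisfies
$$W\ \ge\ \Phi(m)=\min_{ks\le m}\Big(\sum_{j>k}\lambda_j+\sum_{j>s}\zeta_j\Big). \tag{3.6}$$
The 2DSVD of a minimizing shape attains equality.

Suppose also that the minimizing shape $(k,s)$ is unique, and that $\lambda_k>\lambda_{k+1}$ and $\zeta_s>\zeta_{s+1}$, where $\lambda_{r+1}=\zeta_{c+1}=0$. Then every scheme with $W=\Phi(m)$ reconstructs all unit-norm matrices $U_kMV_s^T$ exactly.

**Remark.** The lower bound needs only data of unit norm, so it does not come from rare large images. Continuity cannot be dropped, because $\mathbb R^{r\times c}$ can be mapped injectively into $\mathbb R$. Under the hypotheses of the second part, an orthogonal projection of rank at most $m$ is minimax if and only if its range contains the 2DSVD subspace.

We state the main step in a form that also covers §6 and §7. Let $H$ be a Euclidean space. Let $C_1,\dots,C_d$ be homogeneous quadratic maps from $H$ to positive semidefinite matrices, with $\operatorname{Tr}C_j(A)=\|A\|^2$. The covariances of a data set in $H$ are $F_j=\operatorname{avg}C_j(A_i)$. Schemes and $W$ are defined as before. We assume:

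**(C)** Every tuple of positive semidefinite matrices of trace one is the covariance tuple of a data set of unit vectors.

For matrices, $C_1(A)=AA^T$ and $C_2(A)=A^TA$. Here (C) holds, because the matrices $\pm\mathbf u_i\mathbf v_j^T$ with weights $\lambda_i\zeta_j/2$ have covariances $F,G$.

For a given scheme, put
$$e(A)=\|A-\mathcal D(\mathcal E(A))\|^2,\qquad g(A)=\min\Big\{1,\ \frac{e(A)+e(-A)}2\Big\}.$$

**Proposition 1.** Assume (C), and let $F_1,\dots,F_d$ be positive definite with trace one. For every $m$-scheme there are matrices $X_j\succeq0$ with the following properties, where $q(A)=\sum_j\operatorname{Tr}X_jC_j(A)$:

(a) $\sum_j\operatorname{Tr}X_jF_j\le W$.

(b) $g(A)\le q(A)$ for every unit vector $A$.

(c) The quadratic form $q$ has at most $m$ eigenvalues smaller than $1$.

**Proof.** For a tuple $B=(B_1,\dots,B_d)$ of positive semidefinite matrices, define
$$\varphi(B)=\sup\Big\{\sum_iw_i\,g(A_i)\ :\ w_i\ge0,\ \|A_i\|=1,\ \sum_iw_iC_j(A_i)\preceq B_j\text{ for all }j\Big\},$$
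where the sums are finite. We have $0\le\varphi(B)\le\operatorname{Tr}B_1$. The function $\varphi$ is positively homogeneous and superadditive, hence concave.

Write $\mathbf F=(F_1,\dots,F_d)$. We first show that $\varphi(\mathbf F)\le W$. Take a feasible system for $\mathbf F$, of total weight $w\le1$. The residuals $F_j-\sum_iw_iC_j(A_i)$ are positive semidefinite, and all have trace $1-w$. By (C), we can add unit vectors of total weight $1-w$ that supply exactly these residuals. Now split each weight equally between $A_i$ and $-A_i$. The result is a data set with covariances $\mathbf F$, on which the error is at least $\sum_iw_ig(A_i)$.

The point $\mathbf F$ is interior to the domain of $\varphi$. Hence $\varphi$ has a supergradient $X=(X_j)$ there:
$$\varphi(B)\le\varphi(\mathbf F)+\langle X,B-\mathbf F\rangle\quad\text{for all }B.$$
Taking $B=0$ and $B=2\mathbf F$ gives $\langle X,\mathbf F\rangle=\varphi(\mathbf F)$, which proves (a). Therefore
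$$0\le\varphi(B)\le\langle X,B\rangle$$
for all positive semidefinite tuples $B$. This forces $X_j\succeq0$. Taking $B_j=C_j(A)$ gives (b).

Suppose (c) fails. Then $q<1$ on the unit sphere of some subspace of dimension $m+1$. By the Borsuk-Ulam theorem, a continuous map from this sphere to $\mathbb R^m$ agrees at two antipodal points. So $\mathcal E(A)=\mathcal E(-A)$ for some unit $A$ with $q(A)<1$. Both points are decoded to the same $Z$, and
$$\frac{e(A)+e(-A)}2=\frac{\|A-Z\|^2+\|A+Z\|^2}2=1+\|Z\|^2.$$
Thus $g(A)=1$, contradicting (b). ■

We will also use the standard trace inequality. If a symmetric matrix $X$ has eigenvalues $x_1\le\dots\le x_r$, then
$$\operatorname{Tr}XF\ge\sum_ix_i\lambda_i. \tag{3.7}$$

**Proof of Theorem 1.** Proposition 1 gives $X,Y\succeq0$ with $q(A)=\langle A,XA+AY\rangle$. Let $x_i$ and $y_j$ be their eigenvalues in increasing order. The eigenvalues of $q$ are the sums $x_i+y_j$, so
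$$\#\{(i,j):x_i+y_j<1\}\le m. \tag{3.8}$$
For $0<t<1$, set
$$k(t)=\#\{i:x_i<t\},\qquad s(t)=\#\{j:y_j<1-t\}.$$
Every pair with $i\le k(t)$ and $j\le s(t)$ is counted in Eq.(3.8). Hence $k(t)s(t)\le m$. Also $\alpha_{k(t)}=\sum_{x_i\ge t}\lambda_i$ and $\beta_{s(t)}=\sum_{y_j\ge1-t}\zeta_j$. It follows that
$$
\begin{aligned}
W&\ge\operatorname{Tr}XF+\operatorname{Tr}YG\ \ge\ \sum_ix_i\lambda_i+\sum_jy_j\zeta_j\\
&\ge\sum_i\min(x_i,1)\lambda_i+\sum_j\min(y_j,1)\zeta_j\\
&=\int_0^1\big(\alpha_{k(t)}+\beta_{s(t)}\big)\,dt\ \ge\ \Phi(m).
\end{aligned}\tag{3.9}
$$
By Eq.(1.3), 2DSVD attains this bound.

Under the additional hypotheses, suppose $W=\Phi(m)$. Then every inequality in Eq.(3.9) is an equality. The last one gives $(k(t),s(t))=(k,s)$ for almost all $t$. So $x_i=0$ for $i\le k$, and $x_i\ge1$ for $i>k$. The third one then gives $x_i=1$ for $i>k$.

Thus $X$ is an orthogonal projection of rank $r-k$ with $\operatorname{Tr}XF=\alpha_k$. Since $\lambda_k>\lambda_{k+1}$, we have $X=I-U_kU_k^T$. Likewise $Y=I-V_sV_s^T$. Hence $q$ vanishes on the matrices $U_kMV_s^T$. By (b), so does $e$ on those of unit norm. ■

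### 3.1 Comparison with the eigenvectors of $F\otimes G$

A natural competitor keeps the coefficients $\mathbf u_i^TA\mathbf v_j$ with the $m$ largest products $\lambda_i\zeta_j$. It is the best linear method when the full covariance equals $F\otimes G$. Its worst-case error can nevertheless exceed that of 2DSVD by any factor.

Take $r=c=13$, $m=25$ and $0<\epsilon\le1/4$. Let $F=G$ have the eigenvalue $1-\epsilon-\epsilon^2$ once, $\epsilon/4$ four times, and $\epsilon^2/8$ eight times. Since $\lambda_1>1/2$, the 25 largest products are those in the first row and column. On the data $\pm\mathbf u_i\mathbf v_i^T$ with weights $\lambda_i/2$, this method has error $\epsilon+\epsilon^2$. The $5\times5$ 2DSVD has error at most $2\epsilon^2$ on every data set with these covariances.

## 4 Bounding the standard SVD by 2DSVD

We now allow a linear method to see all the data. Let $J_{\rm svd}(m)$ be the error of the best $m$-dimensional subspace of $\mathbb R^{r\times c}$. It is the sum of all but the $m$ largest eigenvalues of the full covariance.

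A *coupling* is a nonnegative $r\times c$ matrix $\pi$ with row sums $\lambda_i$ and column sums $\zeta_j$. Its data set consists of the matrices $\pm\mathbf u_i\mathbf v_j^T$ with weights $\pi_{ij}/2$. This data set has covariances $F,G$, and its full covariance has eigenvalues $\pi_{ij}$.

**Theorem 2.** Over all data sets with covariances $F,G$,
$$\max J_{\rm svd}(m)=\widehat\Phi(m). \tag{4.10}$$
Moreover, there is a random choice of at most $m$ coefficients $\mathbf u_i^TA\mathbf v_j$, depending only on $F,G$, whose expected error is at most $\widehat\Phi(m)$ on every such data set.

**Proof.** Take an optimal random shape in Eq.(2.5). For any data set, the piecewise linear extension of $J_{\rm svd}$ is convex and nonincreasing. By Eq.(1.3), $J_{\rm svd}(ks)\le\alpha_k+\beta_s$. Jensen's inequality gives $J_{\rm svd}(m)\le\widehat\Phi(m)$.

The numbers $p_{ij}=\Pr(i\le k,\ j\le s)$ lie in $[0,1]$ and sum to at most $m$. Such an array is a convex combination of indicators of sets of size at most $m$. Choose the retained coefficients according to this combination. The expected error depends only on the $p_{ij}$. So it equals the expected error of 2DSVD with the random shape, which is at most $\widehat\Phi(m)$.

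For the lower bound, linear programming duality gives $\theta\ge0$ with
$$\alpha_k+\beta_s+\theta ks\ \ge\ \widehat\Phi(m)+\theta m\quad\text{for all }(k,s). \tag{4.11}$$
Form a network with capacity $\lambda_i$ from the source to row $i$, capacity $\theta$ from each row to each column, and capacity $\zeta_j$ from column $j$ to the sink. A cut with $k$ rows on the source side and $s$ columns on the sink side has capacity at least $\alpha_k+\beta_s+\theta ks$. By the max-flow min-cut theorem, there is a flow with
$$0\le f_{ij}\le\theta,\qquad \sum_{ij}f_{ij}\ge\widehat\Phi(m)+\theta m.$$
The unused row and column capacities have equal totals, so $f$ extends to a coupling $\pi\ge f$. Deleting any $m$ entries of $\pi$ leaves mass at least $\sum f_{ij}-\theta m\ge\widehat\Phi(m)$. The data set of $\pi$ therefore has $J_{\rm svd}(m)\ge\widehat\Phi(m)$. ■

Call a shape *efficient* if $\alpha_k+\beta_s=\widehat\Phi(ks)$. Every minimizer of $\alpha_k+\beta_s+\theta ks$, for a price $\theta\ge0$ per stored number, is efficient. At efficient shapes, 2DSVD and the rank-$ks$ SVD have the same worst-case error. For other budgets we have the following comparison.

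**Theorem 3.** For all $F,G,m$ there is a shape with
$$ks\le m+k+s,\qquad \alpha_k+\beta_s\le\tfrac43\,\widehat\Phi(m). \tag{4.12}$$
The constant $4/3$ cannot be lowered.

**Proof.** Extend $\alpha$ and $\beta$ piecewise linearly. Both are convex and nonincreasing. It suffices to find a real shape with product at most $m$ and value at most $\frac43\widehat\Phi(m)$, since rounding both sides up then gives Eq.(4.12).

The linear program defining $\widehat\Phi(m)$ has an optimum supported on at most two shapes. Call them $(k_1,s_1)$ and $(k_2,s_2)$, with probabilities $1-p$ and $p$, and with $k_1s_1\le m$. Let $(\bar k,\bar s)$ be the mean shape.

If $(k_2-k_1)(s_2-s_1)\ge0$, then $\bar k\bar s\le\mathbb E[ks]\le m$. By convexity, the mean shape has value at most $\widehat\Phi(m)$.

Otherwise, after transposing if necessary, $k_2>k_1$ and $s_2<s_1$. Define the nonnegative numbers
$$a=\alpha_{k_1}-\alpha_{k_2},\qquad b=\beta_{s_2}-\beta_{s_1},\qquad z=\alpha_{k_2}+\beta_{s_1}.$$
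Then $\widehat\Phi(m)=z+(1-p)a+pb$. The shapes $(k_1,s_1)$ and $(\bar k,s_2)$ both have product at most $m$. Their values are at most $z+a$ and $z+(1-p)a+b$, respectively. Averaging these with weights proportional to $(1-p)^2$ and $p$ shows that one of them is at most
$$z+\frac{(1-p)a+pb}{1-p+p^2}\ \le\ \tfrac43\,\widehat\Phi(m).$$

For sharpness, let $N$ be large and even, and put $\epsilon=1/(4N)$. Give $F$ the eigenvalue $1-2\epsilon$ once and $2\epsilon/N^4$ with multiplicity $N^4$. Give $G$ the eigenvalue $(1-\epsilon)/N$ with multiplicity $N$ and $\epsilon/N^2$ with multiplicity $N^2$. The shapes $(1,N+N^2)$ and $(1+N^4,N)$ have values $2\epsilon$ and $\epsilon$. At the mean of their products, $m=N+(N^2+N^5)/2$, we get $\widehat\Phi(m)\le3\epsilon/2$.

Now take any shape with $ks\le m+k+s$, and let $N\to\infty$.

(A) If $s<N$, then $\beta_s\ge(1-\epsilon)/N\ge2\epsilon$.

(B) If $N\le s\le N^{3/2}$, then $k\le(m+s)/(s-1)\le(\frac12+o(1))N^4$. Both $\alpha_k$ and $\beta_s$ are at least $(1-o(1))\epsilon$.

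(C) If $s>N^{3/2}$, then $k=o(N^4)$, and $\alpha_k\ge(2-o(1))\epsilon$.

In each case $\alpha_k+\beta_s\ge(\frac43-o(1))\widehat\Phi(m)$. ■

## 5 Error range of the $A_i\approx LM_iR^T$ Decomposition

Following [4], let $J_3^{\rm opt}(k,s)$ be the minimum of $\operatorname{avg}\|A_i-LM_iR^T\|^2$ over $L\in\mathbb R^{r\times k}$, $R\in\mathbb R^{c\times s}$ and the $M_i$. Define
$$\nu=\min_{\text{couplings }\pi}\ \max_{|I|=k,\ |J|=s}\ \sum_{i\in I,\,j\in J}\pi_{ij}. \tag{5.13}$$

**Theorem 4.** Over all data sets with covariances $F,G$, the values of $J_3^{\rm opt}(k,s)$ form exactly the interval
$$\big[\max(\alpha_k,\beta_s),\ 1-\nu\big].$$
Moreover,
$$\alpha_k+\beta_s-\alpha_k\beta_s\ \le\ 1-\nu\ \le\ \alpha_k+\beta_s, \tag{5.14}$$
with equality on the right for every efficient shape.

**Remark.** For small tails, the estimate $J_3^{\rm opt}\simeq\alpha_k+\beta_s$ of [4, Eq.(7.48)] describes the top of this interval. Fast decay of the eigenvalues does not make it accurate for all data. Whenever $\alpha_k=\beta_s>0$, it is twice the true value for some data set.

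**Proof.** The identity preceding Eq.(1.3), its transpose and Eq.(3.7) give $J_3^{\rm opt}\ge\max(\alpha_k,\beta_s)$. For any data set, $\pi_{ij}=\operatorname{avg}(\mathbf u_i^TA\mathbf v_j)^2$ is a coupling. Choosing the columns of $L,R$ among the eigenvectors therefore gives $J_3^{\rm opt}\le1-\nu$.

On the data set of a coupling $\pi$, projections $P,Q$ of ranks $k,s$ retain the energy
$$\sum_{ij}\pi_{ij}\,(\mathbf u_i^TP\mathbf u_i)(\mathbf v_j^TQ\mathbf v_j).$$
This is bilinear in two vectors with entries in $[0,1]$ and sums $k$ and $s$. Its maximum is attained at indicator vectors. Hence $J_3^{\rm opt}$ is one minus the largest mass of a $k\times s$ submatrix of $\pi$, and the right endpoint is attained.

For the left endpoint, cut $[0,1]$ into consecutive intervals of lengths $\lambda_i$, and again into consecutive intervals of lengths $\zeta_j$. Let $\pi_{ij}$ be the length of the overlap of the $i$th and $j$th intervals. The leading $k\times s$ block has mass $\min(1-\alpha_k,1-\beta_s)$, as required. All intermediate values occur by continuity along the segment joining the two couplings.

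The coupling $\pi_{ij}=\lambda_i\zeta_j$ gives the left inequality in Eq.(5.14), and Eq.(1.3) gives the right one. Finally $J_3^{\rm opt}(k,s)\ge J_{\rm svd}(ks)$, so Theorem 2 gives equality for efficient shapes. ■

## 6 Minimax approximation for symmetric $A_i$

For symmetric $r\times r$ data there is one covariance, $F=\operatorname{avg}A_i^2$. The symmetric 2DSVD of [4, §8] stores the $k(k+1)/2$ distinct entries of $U_k^TA_iU_k$. More generally, for $k\le s$ we may store the $ks-\binom k2$ distinct entries of $U_k^TA_iU_s$. We reconstruct from these coefficients and their transposes, setting all others to zero.

**Theorem 5.** For symmetric data with covariance $F$, the least worst-case error of an $m$-scheme is
$$\Phi_{\rm sym}(m)=\min\Big\{\alpha_k+\alpha_s\ :\ 0\le k\le s\le r,\ \ ks-\tbinom k2\le m\Big\}. \tag{6.15}$$
The scheme just described attains it. The largest symmetric 2DSVD storing at most $m$ numbers has worst-case error at most $2\Phi_{\rm sym}(m)$, and the constant $2$ is sharp.

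**Proof.** Given $k\le s$, set $x_i=0$ for $i\le k$, $x_i=1$ for $k<i\le s$, and $x_i=2$ for $i>s$. Each discarded coefficient has $x_i+x_j\ge2$. The error is therefore at most
$$\sum_{ij}\frac{x_i+x_j}2\operatorname{avg}(\mathbf u_i^TA\mathbf u_j)^2=\sum_ix_i\lambda_i=\alpha_k+\alpha_s.$$

For the lower bound, apply Proposition 1 to the space of symmetric matrices, with the single map $C_1(A)=A^2$. Condition (C) holds, using $\pm\mathbf u_i\mathbf u_i^T$ with weights $\lambda_i/2$. Let $x_i$ now denote the increasing eigenvalues of the resulting matrix $X$. The form $\operatorname{Tr}XA^2$ has eigenvalues $(x_i+x_j)/2$ for $i\le j$. So at most $m$ of these pairs have $x_i+x_j<2$.

For $0<t<1$, put $k(t)=\#\{i:x_i<t\}$ and $s(t)=\#\{i:x_i<2-t\}$. This shape is feasible in Eq.(6.15). Hence
$$\Phi_{\rm sym}(m)\le\int_0^1(\alpha_{k(t)}+\alpha_{s(t)})\,dt=\sum_i\min(x_i,2)\lambda_i\le\operatorname{Tr}XF\le W.$$

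Let $k'\le r$ be the largest integer with $k'(k'+1)/2\le m$. Every feasible shape has $k\le k'$. So the symmetric 2DSVD has error at most $2\alpha_{k'}\le2\Phi_{\rm sym}(m)$.

For sharpness, take $r=m=N+1$ and $\epsilon=1/4$. Give total weight $1-2\epsilon$ to $\pm\mathbf e_1\mathbf e_1^T$. For each $j>1$, give total weight $2\epsilon/N$ to $\pm(\mathbf e_1\mathbf e_j^T+\mathbf e_j\mathbf e_1^T)/\sqrt2$. Then $F=\operatorname{diag}(1-\epsilon,\epsilon/N,\dots,\epsilon/N)$, and the shape $(1,r)$ gives $\Phi_{\rm sym}(m)\le\epsilon$. The symmetric 2DSVD has $k'=O(\sqrt N)$, and its error is $2\epsilon(1-(k'-1)/N)$, which tends to $2\epsilon$. ■

## 7 Objects with more than two indices

Let the data be arrays in $\mathbb R^{r_1}\otimes\dots\otimes\mathbb R^{r_d}$, where $d\ge2$. Put $C_j(A)=A_{(j)}A_{(j)}^T$, with $A_{(j)}$ the unfolding along index $j$. Let the positive definite, trace-one covariances $F_j$ have decreasing eigenvalues $\lambda_j(i)$ and tail sums $\alpha_j(k)$. We expand arrays in the basis of tensor products of eigenvectors.

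A Tucker approximation of shape $(k_1,\dots,k_d)$ projects index $j$ onto a $k_j$-dimensional subspace, and stores $\prod_jk_j$ numbers per array. HOSVD uses the leading eigenvectors of the $F_j$, and has error at most $\sum_j\alpha_j(k_j)$ [2].

For nonnegative vectors $x_j\in\mathbb R^{r_j}$, define
$$S(x)=\Big\{(i_1,\dots,i_d):\sum_jx_j(i_j)<1\Big\},\qquad
\Psi(m)=\min_{|S(x)|\le m}\ \sum_{j}\sum_ix_j(i)\lambda_j(i). \tag{7.16}$$
The minimum exists because the feasible set is closed and all $\lambda_j(i)$ are positive.

**Theorem 6.**

(a) The least worst-case error of an $m$-scheme is $\Psi(m)$. It is attained by keeping the coefficients in $S(x)$ for a minimizing $x$.

(b) Some shape with $\prod_jk_j\le m$ has $\sum_j\alpha_j(k_j)\le\frac d2\Psi(m)$.

(c) For every $d$ and $\eta>0$, there are a data set and a budget $m$, with $\Psi(m)>0$, such that every Tucker approximation with $\prod_jk_j\le m$ has error at least $(\frac d2-\eta)\Psi(m)$. This holds even if the shape and subspaces are fitted to the data.

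**Remark.** By (c), the exact optimality in Theorem 1 fails for every $d\ge3$. The set $S(x)$ in the example is a hyperbolic cross.

**Proof.** (a) Every discarded coefficient has $\sum_jx_j(i_j)\ge1$. The mean squares of the coefficients with $i_j=i$ sum to $\lambda_j(i)$. So the error is at most the objective in Eq.(7.16).

For the converse, define the *product data set* to consist of the signed basis arrays, with weights $\frac12\prod_j\lambda_j(i_j)$. It verifies (C). Apply Proposition 1, and let $x_j$ list the eigenvalues of $X_j$ in increasing order. The eigenvalues of $q$ are the sums $\sum_jx_j(i_j)$, so $|S(x)|\le m$. Eq.(3.7) now gives $W\ge\Psi(m)$.

(b) We use the rounding of Lovász [9]. There are random variables $\xi_1,\dots,\xi_d$, each uniform on $[0,1]$, whose sum is always $d/2$. For two variables, take $\xi$ and $1-\xi$. For three, take $\xi$, then $(\xi+\frac12)\bmod1$, then $\frac32$ minus the sum of these two. For general $d$, combine groups of two and three.

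Let $x$ be a minimizer, and put $t_j=2\xi_j/d$ and $k_j=\#\{i:x_j(i)<t_j\}$. Since $\sum_jt_j=1$, the product of these index sets lies in $S(x)$. Hence $\prod_jk_j\le m$. Also
$$\mathbb E\,\alpha_j(k_j)\le\sum_i\lambda_j(i)\Pr\big(t_j\le x_j(i)\big)\le\frac d2\sum_i\lambda_j(i)x_j(i).$$
Summing over $j$ proves (b).

(c) Fix integers $h\ge1$ and $N>(2h+1)^{2d}$, and a small $\epsilon>0$. All $F_j$ have the same spectrum, arranged in levels $\ell=0,\dots,2h$. Level $0$ is the single eigenvalue $1-2h\epsilon$. Level $\ell\ge1$ has $N^\ell$ eigenvalues equal to $\epsilon/N^\ell$.

Set $x_j=\ell/(dh)$ on level $\ell$. The levels of a tuple in $S(x)$ sum to at most $dh-1$. So
$$|S(x)|\le m:=(2h+1)^dN^{dh-1},\qquad 
\Psi(m)\le d\epsilon\sum_{\ell=1}^{2h}\frac{\ell}{dh}=(2h+1)\epsilon.$$

Consider a shape with $\prod_jk_j\le m$. If some $k_j=0$, the error is $1$. Otherwise let $\ell_j$ be the largest level with $N^{\ell_j-1/(2d)}\le k_j$. Then
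$$N^{\sum_j\ell_j-1/2}\le m<N^{dh-1/2},$$
so $\sum_j\ell_j\le dh-1$. The leading $k_j$ eigenvalues include at most a fraction $N^{-1/(2d)}$ of any level above $\ell_j$. Therefore
$$\sum_j\alpha_j(k_j)\ \ge\ \sum_j(2h-\ell_j)\big(1-N^{-1/(2d)}\big)\epsilon\ \ge\ \tau:=(dh+1)\big(1-N^{-1/(2d)}\big)\epsilon.$$
In particular $\Psi(m)>0$, by (b).

On the product data set, projections $P_j$ of ranks $k_j$ retain the energy
$$\prod_j\operatorname{Tr}P_jF_j\le\prod_j\big(1-\alpha_j(k_j)\big)\le e^{-\tau}.$$
The ratio of the Tucker error to $\Psi(m)$ is thus at least $(1-e^{-\tau})/((2h+1)\epsilon)$. As $\epsilon\to0$ and $N\to\infty$, this tends to $(dh+1)/(2h+1)$. Letting $h\to\infty$ gives $d/2$. ■

## 8 Summary

We determined the best worst-case error that a continuous encoder can guarantee from the row and column covariances alone. It is $\min_{ks\le m}(\alpha_k+\beta_s)$, and 2DSVD attains it. At efficient shapes, even the standard SVD of the full data has the same worst-case error. The same argument gives the minimax schemes for symmetric matrices and for arrays with $d$ indices. There the direct analogues of 2DSVD lose sharp factors of $2$ and $d/2$.

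These are worst-case statements, and other methods may do better on a particular collection of images. We leave open whether $\nu$ in Eq.(5.13) can be computed in polynomial time for all shapes, and whether $\Psi(m)$ can be for $d\ge3$.

## References

[1] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16:149–174, 1996.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Analysis and Applications*, 21:1253–1278, 2000.

[3] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

[4] C. Ding and J. Ye. Two-dimensional singular value decomposition (2DSVD) for 2D maps and images. Report LBNL-56481, 2004.

[5] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

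[6] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

[7] D. Gale. A theorem on flows in networks. *Pacific J. Mathematics*, 7:1073–1082, 1957.

[8] J. Liu, S. Chen, Z.-H. Zhou, and X. Tan. Generalized low-rank approximations of matrices revisited. *IEEE Trans. Neural Networks*, 21:621–632, 2010.

[9] L. Lovász. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok*, 26:209–264, 1975.

[10] J. Ye. Generalized low rank approximations of matrices. *Proc. 21st International Conference on Machine Learning*, 887–894, 2004.

[11] L. Zhou, S. Ying, N. Yu, and M. Ying. Strassen's theorem for quantum couplings. *Theoretical Computer Science*, 802:67–76, 2020.
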